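\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}\,}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\title{Sharp Burkholder inequalities for Bregman variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We compare a martingale in a separable Banach space with the $p$-th root of its Bregman variation, $1<p<\infty$. We find the best constants in the upper $L^r$ bound for $1<r\le p$, in the lower $L^r$ bound for $p\le r<\infty$, and in the upper Davis bound. For $p=2$ they are Burkholder's constants for the square function.
\end{abstract}
\maketitle

\section{Introduction}
This note is about the following two-parameter form of Burkholder's inequality.

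\begin{theorem}\label{T1}
Let $p,r\in(1,\infty)$ and
\[
\beta_{p,r}=\Bigl(1+\frac{p-r}{r}\Bigl(\frac r{r-1}\Bigr)^p\Bigr)^{1/p}.
\]
For every martingale $(X_n)_{n=1}^\infty$ in a separable real Banach space $(E,|\cdot|)$ and every $n\ge1$,
\begin{align}
\|B_n\|_r&\le \beta_{p,r}\|X_n\|_r\qquad\text{if } r\le p,\label{up}\\
\|B_n\|_r&\ge \beta_{p,r}\|X_n\|_r\qquad\text{if } r\ge p,\label{low}
\end{align}
where $B_n=\bigl(\sum_{j=1}^nF_p(X_{j-1},X_j)\bigr)^{1/p}$, $X_0=0$, and $F_p$ is the Bregman divergence,
\begin{equation}\label{F}
F_p(a,b)=|b|^p-|a|^p-p\langle a^{\langle p-1\rangle},b-a\rangle,\qquad a,b\in E.
\end{equation}
The constant is optimal in both inequalities, already for $E=\R$.
\end{theorem}

Here $\|Y\|_r=(\E|Y|^r)^{1/r}$. On the line, $a^{\langle p-1\rangle}=|a|^{p-1}\operatorname{sign}a$; the general definition is at the end of this section. The sum $V_n=B_n^p$ is the \emph{Bregman variation} of the martingale.

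Three special cases are known. If $p=2$ and $E$ is a Hilbert space, then $B_n$ is the square function $S_n=(\sum_{j\le n}|X_j-X_{j-1}|^2)^{1/2}$ and $\beta_{2,r}=1/(r-1)$. This gives the sharp inequalities of Burkholder \cite{B88,B91}. If $p\to\infty$, then $B_n$ tends to $X_n^*=\max_{j\le n}|X_j|$ and $\beta_{p,r}\to r/(r-1)$, so \eqref{up} turns into Doob's inequality. If $r=p$, then $\beta_{p,r}=1$ and we have the identity
\begin{equation}\label{iso}
\E V_n=\E|X_n|^p.
\end{equation}
Bogdan and Wi\k{e}cek \cite{BW} start from \eqref{iso}, compare $F_p(a,b)$ with $(b-a)^2(|a|\vee|b|)^{p-2}$, and reach the classical inequality for real martingales, at some cost in the constants. Bogdan, Kutek and Pietruska-Pa\l uba \cite{BKP} extend \eqref{iso} to continuous time and to moderate Young functions.

We ask what happens if the divergence is kept, and the exponent of the moment is separated from that of the divergence. For continuous real martingales, the time change by the Bregman variation turns $|X|^{p/2}$ into a multiple of a Bessel process, which leads to the setting of DeBlassie \cite{DeB}. For general martingales and $p\notin\{2,r\}$ we know of no earlier sharp estimates. The next two theorems complement Theorem~\ref{T1} by treating the maximal function and the endpoint $r=1$.

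\begin{theorem}\label{T2}
Let $p\in(1,\infty)$ and $r\in[1,\infty)$. There are $c_{p,r},C_{p,r}\in(0,\infty)$, independent of $E$, such that for all martingales as in Theorem~\ref{T1},
\begin{equation}\label{BDG}
c_{p,r}\|X_n^*\|_r\le\|B_n\|_r\le C_{p,r}\|X_n^*\|_r,\qquad n\ge1.
\end{equation}
The best value of $C_{p,1}$ is $(p+1)^{1/p}$. For $r\ge p$ the best value of $c_{p,r}$ is $\frac{r-1}r\beta_{p,r}$.
\end{theorem}

\begin{theorem}\label{T3}
Let $1<p\le2$. For all martingales as in Theorem~\ref{T1},
\begin{equation}\label{first}
\E|X_n|\le2\,\E B_n,\qquad n\ge1,
\end{equation}
and the constant $2$ is optimal for each such $p$. For $p\ge7$ the inequality is false.
\end{theorem}

For $p=2$ and real martingales, \eqref{BDG} is the Burkholder--Davis--Gundy inequality, see \cite{Davis,Garsia}. The optimal values $C_{2,1}=\sqrt3$ and $c_{2,r}=1/r$, $r\ge2$, were found by Burkholder \cite{B02,B91}, and \eqref{first} with $p=2$ is due to Os\k{e}kowski \cite{O05}. By Kwapie\'n's theorem \cite{Kw}, the estimate \eqref{BDG} with $S_n$ in place of $B_n$ forces $E$ to be isomorphic to a Hilbert space. Yaroslavtsev \cite{Y} gives a substitute in UMD spaces. Wollgast and Zorin-Kranich \cite{WZ} and Zorin-Kranich \cite{Z} prove one-sided weighted Davis inequalities in spaces where $F_p(a,b)$ is bounded below, respectively above, by a multiple of $|b-a|^p$. The inequalities for $B_n$ need no such geometric assumption.

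The inequalities are proved in Section~\ref{s.proof}, and the examples are in Section~\ref{s.opt}. Let us first discuss the constants. Our argument gives \eqref{BDG} with
\[
c_{p,r}=\begin{cases}\Bigl(\dfrac{p-r}{10rp^2}\Bigr)^{1/r}&\text{for }1\le r<p,\\[8pt]
\dfrac{r-1}r\,\beta_{p,r}&\text{for }r\ge p,\end{cases}
\qquad
C_{p,r}=\begin{cases}(1+p/r)^{1/p}&\text{for }1\le r\le p,\\[4pt]
(2r)^{1/p}&\text{for }r>p.\end{cases}
\]
We claim optimality only in the two cases named in Theorem~\ref{T2}.

The results also give explicit constants for the usual square function. Suppose that $E$ is $(2,D)$-smooth, that is, $|a+h|^2+|a-h|^2\le2|a|^2+2D^2|h|^2$ for $a,h\in E$. Then $s\mapsto|a+sh|^2-D^2s^2|h|^2$ is concave, so $F_2(a,a+h)\le D^2|h|^2$. Taking $p=2$ we get
\[
\|X_n\|_r\le(r-1)D\|S_n\|_r\quad\text{and}\quad\|X_n^*\|_r\le rD\|S_n\|_r,\qquad r\ge2.
\]
For comparison, \cite[(1.5)]{Z} yields the second bound with $168rD$, for all $r\ge1$.

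Theorem~\ref{T1} is obtained by integrating one estimate for the truncated variation, Lemma~\ref{L}. For $p=2$ the stopping rule in the lemma corresponds to that in Burkholder's weak-type inequality \cite{B79}, and integrating simple estimates to get sharp ones is a method developed by Os\k{e}kowski \cite{O12}. The upper bound in \eqref{BDG} adapts the special function of \cite{B02,WZ} when $r\le p$, and an argument of Garsia \cite{Garsia}, also used in \cite{BW}, when $r>p$. The lower bound for $r<p$ is in the pathwise spirit of Beiglb\"ock and Siorpaes \cite{BS}. The proof of \eqref{first} is modelled on \cite{O05}.

It remains to define $a^{\langle p-1\rangle}$ in $E$. For each unit vector $e$ we fix $Je\in E^*$ with $\|Je\|=\langle Je,e\rangle=1$, in such a way that $e\mapsto\langle Je,h\rangle$ is Borel for every $h\in E$. This is possible by the Hahn--Banach theorem and measurable selection. The choice is unique if the norm is smooth, and our results hold for every choice. We put $a^{\langle p-1\rangle}=|a|^{p-1}J(a/|a|)$ and $0^{\langle p-1\rangle}=0$. Then $F_p$ is positively homogeneous of degree $p$, and $F_p(a,b)=|b|^p+(p-1)|a|^p-p\langle a^{\langle p-1\rangle},b\rangle$. Hence
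\begin{equation}\label{P1}
0\le F_p(|a|,|b|)\le F_p(a,b)\le|b|^p+(p-1)|a|^p+p|a|^{p-1}|b|,
\end{equation}
where $F_p$ with numerical arguments is the divergence on $\R$. For $t,x>0$,
\begin{equation}\label{P2}
\partial_tF_p(t,x)=p(p-1)t^{p-2}(t-x),\qquad\partial_xF_p(t,x)=p(x^{p-1}-t^{p-1}).
\end{equation}
Thus, on $[0,\infty)^2$, the divergence grows when either argument moves away from the other.

\section{Proof of the inequalities}\label{s.proof}
Fix $p>1$, $r\ge1$, $n\ge1$ and a martingale $X$ with filtration $(\mathcal F_j)$. Let $\mathcal F_0$ be trivial and $V_0=B_0=X_0^*=0$. We write $\Delta Y_j=Y_j-Y_{j-1}$ and $\Delta Y_j^r=Y_j^r-Y_{j-1}^r$. Nonpositive powers of $0$ are read as $0$.

By \eqref{P1}, $V_n\le2pn(X_n^*)^p$. By \eqref{P1} and \eqref{P2}, for each $j\le n$ either $|X_j|\le2|X_{j-1}|$ or $V_n\ge F_p(1/2,1)|X_j|^p$. So $B_n$ and $X_n^*$ are comparable pointwise, with constants depending on $p$ and $n$. Consequently $\|X_n\|_r$, $\|X_n^*\|_r$ and $\|B_n\|_r$ are all finite or all infinite, and we may assume that they are finite. Put
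\[
W_j=|X_j|^p-V_j,\qquad\text{so that}\qquad\Delta W_j=p\langle X_{j-1}^{\langle p-1\rangle},\Delta X_j\rangle,\quad W_0=W_1=0.
\]
If $H$ is $\mathcal F_{j-1}$-measurable and $|H||X_{j-1}|^{p-1}|\Delta X_j|$ is integrable, then
\begin{equation}\label{orth}
\E H\Delta W_j=0.
\end{equation}
Whenever we use \eqref{orth}, that product is at most a constant times $1+(X_n^*)^r$. In particular, for $r\ge p$ we may take $H=1$, which proves \eqref{iso}.

\begin{lemma}\label{L}
For $t>0$ and $0\le y\le t$,
\begin{equation}\label{key}
\E\bigl[V_n\wedge F_p(t,y)\bigr]\le\E\bigl[(|X_n|\wedge y)^p+pt^{p-1}(|X_n|-y)^+\bigr].
\end{equation}
\end{lemma}

\begin{proof}
Let $T=\inf\{j\ge1:V_j\ge F_p(t,|X_j|)\}$. If $j$ is the first index with $|X_j|\ge t$, then by \eqref{P1} and \eqref{P2},
\[
V_j\ge F_p(|X_{j-1}|,|X_j|)\ge F_p(t,|X_j|),
\]
so $T\le j$. In other words, $|X_j|<t$ for all $j<T$. Therefore \eqref{orth} applies to $H=\mathbf 1_{\{T\ge j\}}$, and $\E W_{n\wedge T}=0$.

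The function $\ell(x)=x^p-F_p(t,x)=t^p+pt^{p-1}(x-t)$ is affine and increasing on $[0,\infty)$, so $\ell(|X_j|)$ is a submartingale. On $\{T\le n\}$ we have $W_T\le\ell(|X_T|)$. By optional sampling,
\begin{equation}\label{Y}
0\le\E[W_n;\,T>n]+\E[\ell(|X_n|);\,T\le n]=\E\bigl[|X_n|^p-Y\bigr],
\end{equation}
where $Y=V_n$ on $\{T>n\}$ and $Y=F_p(t,|X_n|)$ on $\{T\le n\}$.

Write $x=|X_n|$ and $k=F_p(t,y)$. We claim that
\begin{equation}\label{Y2}
V_n\wedge k\le Y+\bigl(k-F_p(t,x)\bigr)\mathbf 1_{\{x>y\}}.
\end{equation}
If $T>n$, then $Y=V_n$ and $x<t$, so the last term is nonnegative by \eqref{P2}. If $T\le n$, then the right-hand side equals $k$ for $x>y$, and equals $F_p(t,x)\ge k$ for $x\le y$. This proves \eqref{Y2}. Finally,
\[
(x\wedge y)^p+pt^{p-1}(x-y)^+=x^p+\bigl(k-F_p(t,x)\bigr)\mathbf 1_{\{x>y\}}\ge V_n\wedge k+(x^p-Y),
\]
and \eqref{key} follows from \eqref{Y}.
\end{proof}

We now prove \eqref{up} and \eqref{low}. The case $\mathbf{r=p}$ is \eqref{iso}. For other $r>1$ let
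\begin{equation}\label{kappa}
\kappa=\frac{r-1}r,\qquad\gamma=F_p(1,\kappa)=\kappa^p+\frac{p-r}r>0,\qquad\text{so that}\quad\beta_{p,r}=\frac{\gamma^{1/p}}\kappa.
\end{equation}
With $y=\kappa t$ and $G_t(x)=(x\wedge\kappa t)^p+pt^{p-1}(x-\kappa t)^+$, the lemma says that
\begin{equation}\label{key2}
\E[V_n\wedge\gamma t^p]\le\E G_t(|X_n|),\qquad t>0.
\end{equation}

Let $\mathbf{1<r<p}$. For $v,x\ge0$, splitting the integrals at $(v/\gamma)^{1/p}$ and $x/\kappa$, we find
\begin{align*}
\int_0^\infty(v\wedge\gamma t^p)\,t^{r-p-1}\dd t&=\frac{p\gamma}{r(p-r)}\Bigl(\frac v\gamma\Bigr)^{r/p},\\
\int_0^\infty G_t(x)\,t^{r-p-1}\dd t&=\Bigl(\frac{\kappa^p}r+\frac{p\kappa}{r(r-1)}+\frac{\kappa^p}{p-r}\Bigr)\Bigl(\frac x\kappa\Bigr)^r=\frac{p\gamma}{r(p-r)}\Bigl(\frac x\kappa\Bigr)^r.
\end{align*}
By \eqref{key2} and Tonelli's theorem, $\E(V_n/\gamma)^{r/p}\le\E(|X_n|/\kappa)^r$. This is \eqref{up}.

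Let $\mathbf{r>p}$. Subtracting \eqref{key2} from \eqref{iso} we get
\[
\E(V_n-\gamma t^p)^+\ge\E\bigl[|X_n|^p-G_t(|X_n|)\bigr].
\]
The function $x^p-G_t(x)$ vanishes for $t\ge x/\kappa$, and its absolute value is at most a constant times $x^p$. So we may again integrate against $t^{r-p-1}\dd t$ and use Fubini's theorem. This time
\begin{align*}
\int_0^\infty(v-\gamma t^p)^+\,t^{r-p-1}\dd t&=\frac{p\gamma}{r(r-p)}\Bigl(\frac v\gamma\Bigr)^{r/p},\\
\int_0^\infty\bigl(x^p-G_t(x)\bigr)t^{r-p-1}\dd t&=\Bigl(\frac{\kappa^p}{r-p}-\frac{\kappa^p}r-\frac{p\kappa}{r(r-1)}\Bigr)\Bigl(\frac x\kappa\Bigr)^r=\frac{p\gamma}{r(r-p)}\Bigl(\frac x\kappa\Bigr)^r.
\end{align*}
Hence $\E(V_n/\gamma)^{r/p}\ge\E(|X_n|/\kappa)^r$, which is \eqref{low}.

We note that \eqref{up} and \eqref{low} also hold in continuous time. Let $X$ be a real c\`adl\`ag martingale with $X_u\in L^r$, and let $V_u=|X_u|^p-p\int_0^uX_{s-}^{\langle p-1\rangle}\dd X_s$. By \cite[(2.4)]{BKP}, $V_u$ is the limit in probability of the Bregman variations of $X$ sampled along partitions of $[0,u]$. So \eqref{key} holds for $V_u$ and $X_u$, by bounded convergence. By \cite[Theorem~2.5]{BKP}, $\E V_u=\E|X_u|^p$ if $X_u\in L^p$. These two facts are all that the above calculation uses.

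\medskip
We turn to the upper bound in \eqref{BDG}, first for $\mathbf{1\le r\le p}$. Define
\[
U_j=\bigl(V_j\vee(X_j^*)^p-|X_j|^p\bigr)(X_j^*)^{r-p}-\frac pr(X_j^*)^r.
\]
We claim that, pointwise,
\begin{equation}\label{U}
U_j\le U_{j-1}-(X_{j-1}^*)^{r-p}\Delta W_j.
\end{equation}
If $X_{j-1}^*=0$, then $V_j=|X_j|^p=(X_j^*)^p$, so $U_j\le0$, as required. Otherwise, by homogeneity, we may assume that $X_{j-1}^*=1$. Write $a=X_{j-1}$, $b=X_j$ and
\[
w=V_{j-1}\vee1+F_p(a,b)-|b|^p=V_{j-1}\vee1-|a|^p-\Delta W_j.
\]
Then \eqref{U} states that $U_j\le w-p/r$. For $|b|\le1$ this follows from $V_j\vee1\le V_{j-1}\vee1+F_p(a,b)$. For $|b|>1$ we use \eqref{P1}, \eqref{P2} and $|a|\le1$ to get
\[
w\ge1+F_p(1,|b|)-|b|^p=-p(|b|-1)\ge-\frac pr(|b|^r-1).
\]
Thus $w^+\le w+\frac pr(|b|^r-1)$, and
\[
U_j=(V_j-|b|^p)^+|b|^{r-p}-\frac pr|b|^r\le w^+-\frac pr|b|^r\le w-\frac pr.
\]
This proves \eqref{U}. By \eqref{orth}, $\E U_n\le0$, and so $\E V_n(X_n^*)^{r-p}\le(1+p/r)\E(X_n^*)^r$. H\"older's inequality now gives
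\[
\E B_n^r\le\bigl(\E V_n(X_n^*)^{r-p}\bigr)^{r/p}\bigl(\E(X_n^*)^r\bigr)^{1-r/p}\le(1+p/r)^{r/p}\,\E(X_n^*)^r.
\]

For $\mathbf{r>p}$ put $\theta=r/p$. By convexity and a change in the order of summation,
\[
V_n^\theta\le\theta\sum_{j=1}^nV_j^{\theta-1}\Delta V_j=\theta\sum_{l=1}^n(V_n-V_{l-1})\,\Delta V_l^{\theta-1}.
\]
By \eqref{P1},
\[
V_n-V_{l-1}=|X_n|^p-|X_l|^p+F_p(X_{l-1},X_l)-(W_n-W_l)\le2p(X_n^*)^p-(W_n-W_l).
\]
Since $\Delta V_l^{\theta-1}$ is nonnegative and $\mathcal F_l$-measurable, \eqref{orth} and H\"older's inequality yield
\[
\E V_n^\theta\le2r\,\E V_n^{\theta-1}(X_n^*)^p\le2r\bigl(\E V_n^\theta\bigr)^{1-1/\theta}\bigl(\E(X_n^*)^r\bigr)^{1/\theta}.
\]
Hence $\|B_n\|_r\le(2r)^{1/p}\|X_n^*\|_r$.

\medskip
The lower bound in \eqref{BDG} for $\mathbf{r\ge p}$ follows from \eqref{low} and Doob's inequality. Suppose that $\mathbf{1\le r<p}$. Let
\[
Z_j=X_j^*\vee(2V_j)^{1/p},\qquad A_j=W_j\bigl(Z_{j-1}^{r-p}-Z_j^{r-p}\bigr),\qquad c=\frac{p-r}{2r}.
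\]
Summation by parts gives $\sum_{j\le n}A_j=\sum_{j\le n}Z_{j-1}^{r-p}\Delta W_j-W_nZ_n^{r-p}$. By \eqref{orth},
\begin{equation}\label{A1}
\E\sum_{j=1}^nA_j=-\E W_nZ_n^{r-p}\le\E V_nZ_n^{r-p}\le\E B_n^r.
\end{equation}
On the other hand, we claim that
\begin{equation}\label{A2}
A_j\ge c\,\Delta Z_j^r-2(c+2p^2)\Delta B_j^r.
\end{equation}
This is clear if $Z_j=Z_{j-1}$. If $Z_{j-1}=0$, then $W_j=0$, $B_{j-1}=0$ and $Z_j^r\le2B_j^r$, so \eqref{A2} holds too. By homogeneity it remains to consider $Z_{j-1}=1$ and $Z_j=s>1$.

If $2V_j<s^p$, then $|X_j|=s$ and $W_j\ge s^p/2$. Since $s^p-1\ge\frac pr(s^r-1)$, we get $A_j\ge(s^p-s^r)/2\ge c(s^r-1)$. If $2V_j=s^p$, then $s^r-1\le2\Delta B_j^r$, because $2V_{j-1}\le1$. Moreover, by \eqref{P1},
\[
-W_j=V_{j-1}+F_p(X_{j-1},X_j)-|X_j|^p\le\tfrac12+(p-1)+ps\le2ps.
\]
As $0\le1-s^{r-p}\le1-s^{-p}\le p(1-1/s)$, we obtain
\[
A_j\ge-2p^2(s-1)\ge c(s^r-1)-(c+2p^2)(s^r-1),
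\]
and \eqref{A2} follows. From \eqref{A1} and \eqref{A2},
\[
c\,\E(X_n^*)^r\le c\,\E Z_n^r\le(1+2c+4p^2)\E B_n^r\le5p^2\,\E B_n^r.
\]
This completes the proof of \eqref{BDG}.

\medskip
Finally, we prove \eqref{first}, so let $\mathbf{r=1}$ and $\mathbf{1<p\le2}$. For $x,y\ge0$ put
\[
h(x,y)=\begin{cases}x&\text{if }x\ge y,\\[2pt] y-\dfrac{y^p-x^p}{py^{p-1}}&\text{if }x<y.\end{cases}
\]
This function is continuous, and $\partial_yh=(1-1/p)(1-x^p/y^p)$ for $y>x$. So it is nondecreasing in $y$, and $h(x,y)\ge x$. Let $a,b\in E$, $y\ge0$ and $z=(y^p+F_p(a,b))^{1/p}$. We claim that
\begin{equation}\label{h}
h(|b|,z)-2z\le h(|a|,y)-2y+(|a|\vee y)^{1-p}\langle a^{\langle p-1\rangle},b-a\rangle.
\end{equation}
If $a=0$ and $y=0$, this reads $-|b|\le0$. Otherwise we may assume that $|a|\vee y=1$. If $|a|=1$ and $y$ increases to $1$, then $h(|a|,y)=1$ stays fixed, while $h(|b|,z)$ and $y-z$ do not decrease. Thus it suffices to treat $y=1\ge|a|$. Then $z\ge1$, and with $\delta=(z^p-|b|^p)/p$ the claim becomes
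\begin{equation}\label{h2}
h(|b|,z)+\delta\le2z-1.
\end{equation}

If $|b|\ge z$, then $-\delta\ge|b|-z$, so the left-hand side of \eqref{h2} is at most $z\le2z-1$. Let $|b|<z$. By \eqref{P1} we have $\delta\le1+|b|$, and by convexity $\delta\le z^{p-1}(z-|b|)\le z(z-|b|)$. Using the first bound when $z-|b|\ge1$ and the second otherwise, we get $\delta\le z$. Since $p\le2$,
\[
h(|b|,z)+\delta=z+\delta(1-z^{1-p})\le z+z(1-1/z)=2z-1.
\]
This proves \eqref{h}. We apply it with $a=X_{j-1}$, $b=X_j$ and $y=B_{j-1}$, sum over $j$, and use \eqref{orth}. The result is
\[
\E|X_n|-2\,\E B_n\le\E\bigl[h(|X_n|,B_n)-2B_n\bigr]\le0.
\]

\section{Proof of optimality}\label{s.opt}
All the martingales in this section are real. The first one is a discrete version of the familiar extremal example for the inequalities of Doob and Burkholder, cf.\ \cite{DG,B91}. Let $r\ge1$, $\lambda>1$ and
\[
\rho=\frac{1-\lambda^{1-r}}{1-\lambda^{-r}}\in[0,1).
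\]
Take a random integer $N\ge1$ with $\PP(N\ge k)=\lambda^{-r(k-1)}$. Put $X_j=\lambda^{j-1}$ for $1\le j\le N$ and $X_j=\rho\lambda^{N-1}$ for $j>N$. This is a martingale, because $\lambda^{1-r}+(1-\lambda^{-r})\rho=1$. On $\{N\ge k\}$ we have $V_k=\lambda^{p(k-1)}v_k$, where
\[
v_k=\lambda^{-p(k-1)}\Bigl(1+F_p(1,\lambda)\sum_{i=0}^{k-2}\lambda^{pi}\Bigr)\longrightarrow v:=\frac{F_p(1,\lambda)}{\lambda^p-1}\qquad\text{as }k\to\infty.
\]
For $k<n$, on the event $\{N=k\}$,
\[
X_n^*=\lambda^{k-1},\qquad X_n=\rho\lambda^{k-1},\qquad B_n=\lambda^{k-1}\bigl(v_k+F_p(1,\rho)\bigr)^{1/p}.
\]
The weight $\lambda^{r(k-1)}\PP(N=k)=1-\lambda^{-r}$ does not depend on $k$. The event $\{N\ge n\}$ contributes a bounded amount to the $r$-th moment of each of these three variables. Dividing the moments by $n$ and taking Ces\`aro limits, we get
\begin{equation}\label{lim}
\lim_{n\to\infty}\frac{\|X_n\|_r}{\|X_n^*\|_r}=\rho,\qquad\lim_{n\to\infty}\frac{\|B_n\|_r}{\|X_n^*\|_r}=\bigl(v+F_p(1,\rho)\bigr)^{1/p}.
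\end{equation}

For $\mathbf{r>1}$ we let $\lambda\downarrow1$. Then $v\to0$ and $\rho\to\kappa$, so the limits in \eqref{lim} tend to $\kappa$ and $\gamma^{1/p}$. By \eqref{kappa}, $\beta_{p,r}$ is optimal in \eqref{up} and \eqref{low}, and $c_{p,r}=\kappa\beta_{p,r}$ is optimal in \eqref{BDG} for $r\ge p$.

For $\mathbf{r=1}$ we have $\rho=0$ and $F_p(1,\rho)=p-1$. We keep $X_1,\dots,X_n$ and redefine $X_{n+1}=X_n+\sigma X_n^*\mathbf 1_{\{N<n\}}$, where $\sigma$ is an independent symmetric sign. This step does not change the maximal function, and on $\{N<n\}$ it adds $(X_n^*)^p$ to the variation. The same calculation gives $\E B_{n+1}/\E X_{n+1}^*\to(v+p)^{1/p}$. As $\lambda\to\infty$ we have $v\to1$, so $C_{p,1}=(p+1)^{1/p}$ is optimal.

The two examples for Theorem~\ref{T3} rely on the fact that slow monotone motion has small variation:
\[
\varepsilon_m:=\sum_{i=0}^{m-1}F_p\Bigl(\frac im,\frac{i+1}m\Bigr)=1-\frac pm\sum_{i=0}^{m-1}\Bigl(\frac im\Bigr)^{p-1}\longrightarrow0\qquad\text{as }m\to\infty.
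\]
Let $M>0$. Consider the martingale with $X_1=0$ which moves from $i/m$, $0\le i<m$, to either $(i+1)/m$ or $-M$, and is absorbed at $1$ and $-M$. At time $n=m+1$ it equals $1$ with probability $M/(M+1)$, and then $V_n=\varepsilon_m$. Otherwise it equals $-M$, and $V_n\le\varepsilon_m+M^p+p-1+pM$ by \eqref{P1}. As $M\to\infty$ we get $\E|X_n|\to2$ and $\limsup\E B_n\le\varepsilon_m^{1/p}+1$. Since $m$ is arbitrary, the constant $2$ in \eqref{first} cannot be lowered.

To see that \eqref{first} fails for large $p$, take independent signs $\sigma_j$ with $\PP(\sigma_j=-1)=1/(2j)$. Then $X_j=\sigma_1\cdots\sigma_j\,j/n$ is a martingale and $|X_n|=1$. Let $L_j$ be the last $i\le j$ with $\sigma_i=-1$, or $0$ if there is none. We have $\E L_j=(1-\frac1{2j})\E L_{j-1}+\frac12$, so $\E L_j\le(j+1)/3$ by induction. The steps with $\sigma_j=1$ contribute at most $\varepsilon_n$ to $V_n$ in total, and a step with $\sigma_j=-1$ contributes at most $2p(j/n)^p$. Conditioning on $L_n$ does not change the law of the signs with $j<L_n$. Hence
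\[
\E[V_n\mid L_n]\le\varepsilon_n+2p\Bigl(\frac{L_n}n\Bigr)^p+\sum_{1\le j<L_n}\frac{pj^{p-1}}{n^p}\le\varepsilon_n+(2p+1)\Bigl(\frac{L_n}n\Bigr)^p.
\]
By Jensen's inequality, $\limsup_{n\to\infty}\E B_n\le(2p+1)^{1/p}/3$. This bound decreases in $p$, and it is less than $1/2$ for $p=7$, since $15<(3/2)^7$. Theorems~\ref{T1}, \ref{T2} and~\ref{T3} are proved.

\end{document}
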